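# The Lifetime and the Total Number of the Jumps of a Non-Parametric Maximum Likelihood Estimate

Claude

*Autonomous unpublished manuscript*

## Summary

The maximum likelihood estimate of a nonincreasing density is a step function. We follow its jumps as observations are added one at a time. For every nonincreasing density, almost surely no point is a jump infinitely often. Two limit theorems are obtained on a compact interval, interior to the support, near which the density has a continuous negative derivative. A jump chosen at random at sample size $n$ persists through $\theta n/\log^2n$ further observations with limiting probability $\exp(-4\sqrt\theta/(3\pi))$. The number of distinct jumps seen up to time $n$, divided by the number present at time $n$, is asymptotic in probability to a constant times $\log^2n$. The constant does not depend on the density and is expressed through a Poisson system of Brownian particles.

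## 1. The Exceptional Sets of an Estimate

Crawford and Saunders [1] attach an exceptional set to each density and ask two things of a convergent sequence. It must converge pointwise off the exceptional set of the limit. Also, a point that is exceptional for all but finitely many terms must be exceptional for the limit.

Their first example is the class of nonincreasing densities, with the discontinuities as exceptional sets. They identify the resulting notion with convergence at continuity points, but the second requirement is a real restriction. The densities $(1-1/n)e^{-x}+n^{-1}1_{[0,1]}(x)$ violate it. We are thus led to ask whether an observation can remain exceptional for the estimate forever, how long it typically does so, and how many observations are ever exceptional.

Let $X_1,X_2,\dots$ be independent, with nonincreasing density $f$ on $(0,\infty)$ and probability measure $F$. The maximum likelihood estimate $\hat f_n$ is the slope of the least concave majorant of the empirical distribution function [4]. Its exceptional set is the set $J_n$ of its jumps, all of which are observations. For an interval $I$ put

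$$R_n=\Big|I\cap\bigcup_{m\le n}J_m\Big|,\qquad \Lambda=\int_I (f'^2/f)^{1/3}\,dx .$$

Two constants enter the answers. Let $B$ be a standard Brownian motion, and put

$$\chi(y,b)=P(y+B_r+br+r^2/2\ge0\text{ for all }r\ge0),\qquad h(b)=\lim_{y\downarrow0}\chi(y,b)/y .$$

The limit exists. It is positive, continuous and nondecreasing in $b$, and it vanishes at $-\infty$ (see [5]; in [6, Section 2] it is $2^{-1/3}u_2(2^{-2/3}b)$). The first constant is

$$\kappa=\tfrac12\int h(-b)\,dh(b).$$

Next let $\xi_0=0$, let $\xi_1<\xi_2<\cdots$ be a unit Poisson process, and let $B_0,B_1,\dots$ be independent Brownian motions. The second constant is

$$\mathcal H=\lim_{T\to\infty}\frac1T\,E\exp\Big\{\sup_{0\le\theta\le T}\ \min_{i\ge0}\big(\xi_i+B_i(\theta)\big)\Big\}.$$

We show that $1/(8\pi)\le\mathcal H\le e^2/(2\pi)$. We have no closed form for it.

Theorem 1 says that every jump eventually disappears for good. Under the smoothness assumption of the Summary (Condition 1 below), Theorem 2 gives the law of the lifetime, and Theorem 3 gives

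$$R_n\sim\frac{8\mathcal H}{3\pi}\,\kappa\Lambda\,n^{1/3}\log^2n\qquad\text{in probability and in mean.}$$

Informally, an observation is a jump only if the empirical distribution function clears a line through it at each of about $\log n$ scales. The smallest relative clearance is of order $1/\log n$. Enlarging the sample by a fraction $\delta$ moves each clearance by about $\sqrt\delta$. The smallest clearances become the Brownian particles.

## 2. The Lifetime of a Jump

Earlier counts of the jumps concern one sample size. For the uniform density $|J_n|$ is asymptotically normal with mean $\log n$ ([13], [7]). Groeneboom [6] proves a central limit theorem for the vertices of the concave majorant of Brownian motion with parabolic drift. He also sketches the corresponding theorem for $|J_n|$, which has order $n^{1/3}$ for smooth strictly decreasing $f$. The whole sequence $\hat f_n$ has been studied through its value at a point [3], and sequential versions through their predictive loss [8]. We know of no earlier result on $R_n$ or on the lifetime of a jump.

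We borrow three ideas. The comparison of a survival probability with a truncated mean is that of Denisov, Sakhanenko and Wachtel [2]. The integral $\int\beta(s)s^{-3/2}ds$ of a moving boundary is the one in Uchiyama's test [15]. The passage from short time intervals to long ones is the double sum method of Pickands [12], whose constant $\mathcal H$ resembles.

Let the observations arrive at the epochs of an independent unit Poisson process. Write $\Pi_t$ for the counting measure of those present at time $t$, and $J(t)$ for the jumps of their estimate. An observation $x$ present at time $t$ belongs to $J(t)$ exactly when

$$A^+:=\sup_{y>0}\frac{\Pi_t(x,x+y]}y<A^-:=\inf_{0<y\le x}\frac{\Pi_t(x-y,x]}y .$$

Expected numbers of observations are computed by Mecke's formula [11]: insert an extra observation at $x$ and integrate the resulting probability against $tf(x)\,dx$.

Fix $x$ and a base time $t$. Measure a distance $y$ to the right $(+)$ or left $(-)$ of $x$ by $s=tF(x,x+y]$ or $s=tF[x-y,x)$. Put

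$$\psi^\pm(s)=tf(x)y,\qquad D^\pm(s)=\pm(\psi^\pm(s)-s).$$

The functions $D^\pm$ are nonnegative and convex. Among the other observations within this distance, let $Y^\pm(s)$ count those present at time $t$, and let $Q^\pm(s,\delta)$ count those arriving in $(t,t+\delta t]$. These are independent unit Poisson processes and Poisson sheets. Put

$$Z^+_s=s-Y^+(s),\qquad Z^-_s=1+Y^-(s)-s,\qquad W^\pm(s,\delta)=\pm(\delta s-Q^\pm(s,\delta)).$$

The sign is omitted when either will do.

Fix $\alpha\in(0,1)$ and $T<\infty$. Throughout,

$$\alpha n\le t\le2n,\qquad \epsilon=(9\pi/8)^{1/2}/\log n .$$

Constants $c,C$ may depend on the fixed data. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. For $0\le\theta\le T$ write

$$W_s(\theta)=W(s,\epsilon^2\theta),\qquad \tilde W_s(\theta)=W_s(\theta)+\epsilon^2\theta D(s).$$

A *profile* is a maximum of finitely many functionals of a path $v$, each of the form $-\inf_Sv$ or $-\sup_Sv$ with $S\subset[0,T]$ compact. Profiles are positively homogeneous and 1-Lipschitz in the supremum norm. Given a profile $\varphi$ and a scale $N$, define

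$$U^\pm(\varphi)=\sqrt N\,\sup_{s>0}\frac{\varphi(\tilde W^\pm_s)-Z^\pm_s-D^\pm(s)}{\psi^\pm(s)},\qquad K(\varphi)=\{U^+(\varphi)+U^-(\varphi)<0\}.$$

For $\varphi(v)=-v(\theta)$, the slopes at time $t(1+\epsilon^2\theta)$ satisfy $A^\pm/(tf(x))=1+\epsilon^2\theta\pm U^\pm/\sqrt N$. In this case $K(\varphi)$, which we write $K_\theta$, is the event that the inserted observation is a jump at that time. By monotonicity,

$$K(-\inf\nolimits_Sv)\subset\bigcap_{\theta\in S}K_\theta,\qquad \bigcup_{\theta\in S}K_\theta\subset K(-\sup\nolimits_Sv).\tag{2.1}$$

Lemmas 1–4 are proved in Sections 5 and 6.

**Lemma 1.** *Suppose $N\asymp n^{2/3}$ and $D^\pm(s)\le Cs/\sqrt N$ for $s\le N$. For every profile, all large $n$ and all $j\ge0$,*

$$P\big(K(\varphi),\ \max_\pm|U^\pm(\varphi)|\ge j\big)\le CN^{-1}(1+j)^{-4}.$$

**Theorem 1.** *Let $f$ be any nonincreasing density. With probability one, no point belongs to infinitely many $J_n$.*

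*Proof.* For $F$-almost every $x$, the density is positive and differentiable at $x$. At such a point Lemma 1 applies with $N=n^{2/3}$. Cover $[n,2n]$ by $O(\log^2n)$ time intervals of relative length $\epsilon^2$. By (2.1), an observation inserted at $x$ is a jump at some time in $[n,2n]$ with probability at most $C_xn^{-2/3}\log^2n$. This is summable along the powers of two. The Borel–Cantelli lemma and Mecke's formula finish the proof. ∎

It is classical that, almost surely, $\hat f_n\to f$ at all continuity points in $(0,\infty)$. By Theorem 1 the convergence on $(0,\infty)$ also holds in the literal sense of [1], along every subsequence.

**Condition 1.** $I\subset(0,\infty)$ is a compact interval of positive length. On a neighborhood of $I$ the density is positive and continuously differentiable, with $f'<0$.

Under this condition we take $N=(tf(x)^2/|f'(x)|)^{2/3}$ for $x\in I$. The hypothesis of Lemma 1 then holds uniformly, and

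$$D^\pm(Nr)/\sqrt N\to r^2/2\ \text{ locally uniformly in }r,\qquad t\int_IfN^{-1}dx=\Lambda t^{1/3}.\tag{2.2}$$

**Lemma 2.** *Under Condition 1, for any profiles $\varphi_1,\dots,\varphi_k$, uniformly in $x\in I$ and $t$,*

$$N\,P\Big(\bigcap_jK(\varphi_j)\Big)\to\kappa\exp\{-E\max_j\varphi_j(B)\}.$$

**Lemma 3.** *Under Condition 1, let $\mathcal J$ be the union or the intersection of $O(\log^2n)$ sets $I\cap J(t_i)$, with fixed times $t_i\in[\alpha n,2n]$. Then $\operatorname{Var}|\mathcal J|\le Cn^{1/3}\log^9n$.*

**Theorem 2.** *Under Condition 1, for every nonempty compact $S\subset[0,\infty)$,*

$$n^{-1/3}\Big|I\cap\bigcap_{\theta\in S}J_{\lfloor n+\theta n/\log^2n\rfloor}\Big|\to\kappa\Lambda\exp\Big\{-\sqrt{\tfrac8{9\pi}}\;E\max_{\theta\in S}B_\theta\Big\}\quad\text{in }L^1 .$$

*Proof.* By Brownian scaling we may use the sample sizes $\lfloor n(1+\epsilon^2\theta)\rfloor$ and prove that the limit is $\kappa\Lambda\exp(-E\max_SB)$. Fix $d>0$ and a finite set $S_0\subset S$. Take $t=n(1-2d\epsilon^2)$ and $T=\max S+3d$. Outside a negligible event, each of these sample sizes occurs at a time $t(1+\epsilon^2\theta')$ with $\theta'\in[\theta+d,\theta+3d]$.

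By (2.1), the set in the theorem then lies between two sets of observations in $I$:

- those present at time $t$ for which $K(-\inf_{S+[d,3d]}v)$ holds;
- those present at time $t(1+\epsilon^2T)$ for which $K(-\sup_{[\theta+d,\theta+3d]}v)$ holds for every $\theta\in S_0$.

Lemma 2 and (2.2) give the limits of their expected sizes divided by $n^{1/3}$. Both limits approach $\kappa\Lambda\exp(-E\max_SB)$ as $d\to0$ and $S_0$ becomes dense in $S$. The set $I\cap\bigcap_{\theta\in S_0}J(t+t\epsilon^2(\theta+2d))$ lies between the same two sets, and by Lemma 3 its size is within $o(n^{1/3})$ of its mean in $L^1$. The result follows. ∎

**Corollary to Theorem 2.** *Under Condition 1, choose a point uniformly from $I\cap J_n$. The probability that it remains a jump throughout the next $\lfloor\theta n/\log^2n\rfloor$ observations tends to $e^{-4\sqrt\theta/(3\pi)}$. The probability that it is a jump at the end of that period, interruptions being allowed, tends to $e^{-2\sqrt\theta/(3\pi)}$.*

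*Proof.* Take $S=\{0\}$, $[0,\theta]$ and $\{0,\theta\}$. The expected maxima are $0$, $\sqrt{2\theta/\pi}$ and $\sqrt{\theta/(2\pi)}$. ∎

The case $S=\{0\}$ is the count at one sample size, and it agrees with [6]. In the notation of that paper, Parseval's formula and its equations (2.2) and (2.10) give

$$\kappa=2^{-5/3}\!\int g(-x)\{g'(x)+2x^2g(x)\}\,dx=2^{-5/3}(12+4)EV(0)^2=2^{-2/3}k_1\approx1.328 .$$

## 3. Application to the Total Number of Jumps

A jump may vanish and return many times, and it must be counted only once. We need a bound on late returns.

**Lemma 4.** *Under Condition 1, if $\alpha n\le t<t(1+\delta)\le2n$, then*

$$E|I\cap J(t)\cap J(t+\delta t)|\le Cn^{1/3}(1+\delta/\epsilon^2)^{-2}.$$

Early returns are described by the particles of Section 1. Start them at $y+\xi_i$, give $y\in\mathbb R$ the infinite measure $e^{-y}dy$, and call the resulting measure $\mu$. Let $G(\varphi)$ be the event that $y+\xi_i>\varphi(B_i)$ for all $i$. Write $G_\theta$ for the case $\varphi(v)=-v(\theta)$, in which all particles are positive at time $\theta$.

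On $\{y>-l\}$, the measure $\mu$ is $e^l$ times the law of a unit Poisson system started on $(-l,\infty)$. For integrable $\varphi(B)$ this gives $\mu(G(\varphi),\,y>-l)=\exp\{l-E(\varphi(B)+l)^+\}$. Letting $l\to\infty$,

$$\mu\Big(\bigcap_jG(\varphi_j)\Big)=\exp\{-E\max_j\varphi_j(B)\}.\tag{3.1}$$

By Lemma 2 and inclusion–exclusion, for profiles $\varphi_j$,

$$N\,P\Big(\bigcup_jK(\varphi_j)\Big)\to\kappa\,\mu\Big(\bigcup_jG(\varphi_j)\Big).\tag{3.2}$$

For $T=kd$ put $\varphi_i(v)=-\sup_{[id,(i+1)d]}v$ and

$$\underline\Gamma=\mu\Big(\bigcup_{0\le i<k}G_{id}\Big),\qquad\Gamma(T)=\mu\Big(\bigcup_{0\le\theta\le T}G_\theta\Big),\qquad\overline\Gamma=\mu\Big(\bigcup_{0\le i<k}G(\varphi_i)\Big).$$

Then $\underline\Gamma\le\Gamma(T)\le\overline\Gamma$.

**Lemma 5.** *The limit defining $\mathcal H$ exists and lies in $[1/(8\pi),\,e^2/(2\pi)]$. Moreover $\underline\Gamma/T$ and $\overline\Gamma/T$ tend to $\mathcal H$ as first $k\to\infty$ and then $d\to0$, in the sense of upper and lower limits.*

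*Proof.* Integration over $y$ shows that $\Gamma(T)$ is the expectation in the definition of $\mathcal H$. By (3.1), the measure of a finite union of events $G_\theta$ is invariant under time shifts. The position of the lowest particle is continuous, so the same holds for unions over intervals. Hence $\Gamma$ is subadditive, and $\Gamma(T)/T$ converges to its infimum.

The upper bound follows from $\Gamma(T)\le\mu(G(-\sup_{[0,T]}v))=e^{\sqrt{2T/\pi}}$ at $T=2\pi$. For the lower bound, $\int_0^T1_{G_\theta}d\theta$ has $\mu$-integral $T$. Its square has integral $\iint e^{-\sqrt{|\theta-\theta'|/(2\pi)}}\,d\theta\,d\theta'\le8\pi T$. Apply Schwarz's inequality.

Finally, fix $a>0$ and put $\varphi_i'(v)=-v(id)-a$. By (3.1), $\mu(\bigcup_iG(\varphi_i'))=e^a\underline\Gamma$ and

$$\mu\big(G(\varphi_i)\setminus G(\varphi_i')\big)\le e^{\sqrt{2d/\pi}}\,E\big(\sup\nolimits_{[0,d]}B-a\big)^+=o(d)\qquad(d\to0).$$

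Thus $\overline\Gamma/T\le e^a\underline\Gamma/T+o(1)$ as $d\to0$, uniformly in $k$. Let $a\to0$. ∎

**Theorem 3.** *Under Condition 1,*

$$\frac{R_n}{n^{1/3}\log^2n}\to\frac{8\mathcal H}{3\pi}\,\kappa\Lambda\quad\text{in }L^1,\qquad\frac{R_n}{|I\cap J_n|\log^2n}\to\frac{8\mathcal H}{3\pi}\quad\text{in probability.}$$

*Proof.* Let $R(t)=|I\cap\bigcup_{u\le t}J(u)|$. Outside a negligible event, $R(n-n^{2/3})\le R_n\le R(n+n^{2/3})$. It therefore suffices to treat $R(n)$.

Fix $\alpha,d,k$, and put $T=kd$. Divide $[\alpha n,n]$ into blocks with endpoints $t_j=\alpha n(1+T\epsilon^2)^j$. Then

$$\sum_jt_j^{1/3}\sim\frac{3(1-\alpha^{1/3})\,n^{1/3}}{T\epsilon^2}.\tag{3.3}$$

By (2.1), (2.2) and (3.2), the expected number of distinct jumps in $I$ during block $j$ is at most $(\kappa\Lambda\overline\Gamma+o(1))t_j^{1/3}$. Taking $\alpha=1/2$ and summing over dyadic ranges of time gives first $ER(n)\le Cn^{1/3}\log^2n$. Hence the times before $\alpha n$ contribute at most $C\alpha^{1/3}n^{1/3}\log^2n$, with $C$ independent of $\alpha$. Now (3.3) and Lemma 5 give

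$$\limsup\ \epsilon^2n^{-1/3}ER(n)\le3\kappa\Lambda\mathcal H.\tag{3.4}$$

For the lower bound, let $\mathcal J_j$ be the union of the sets $I\cap J(t_j+t_j\epsilon^2id)$ for $0\le i<k$. Let $R'$ be the size of the union of the $\mathcal J_j$ over the complete blocks, so that $R'\le R(n)$. By (3.2), $E|\mathcal J_j|\ge(\kappa\Lambda\underline\Gamma-o(1))t_j^{1/3}$. By Lemma 4,

$$\sum_{l>j}E|\mathcal J_j\cap\mathcal J_l|\le Ct_j^{1/3}\sum_{i=1}^k\sum_{r\ge i}(1+rd)^{-2}\le C_{\alpha,d}\,t_j^{1/3}\log(1+k).$$

Bonferroni's inequality and (3.3) yield

$$\liminf\ \epsilon^2n^{-1/3}ER'\ge3(1-\alpha^{1/3})\,\frac{\kappa\Lambda\underline\Gamma-C_{\alpha,d}\log(1+k)}{kd}.$$

Let $k\to\infty$, then $d\to0$, then $\alpha\to0$. The right side approaches the bound in (3.4). Thus $\epsilon^2n^{-1/3}E(R(n)-R')$ can be made arbitrarily small, while $R'$ concentrates by Lemma 3. Since $3\epsilon^{-2}=(8/(3\pi))\log^2n$, this proves the first assertion. The second follows from Theorem 2 with $S=\{0\}$. ∎

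## 4. Appendix, Moving Boundaries

Here $Z$ is $Z^+$ or $Z^-$, and boundaries are deterministic and right continuous with left limits. We use Harris's inequality: two increasing, or two decreasing, functions of a Poisson process are nonnegatively correlated [11]. The same holds for independent Brownian motions.

**Lemma 4.1.** *If $g\ge0$ is nondecreasing, then*

$$P(Z_s+g(s)\ge0,\ s\le S)\le C\,\frac{1+g(0)}{\sqrt S}\exp\Big\{C\int_{(0,S]}\frac{dg(s)}{\sqrt{1+s}}\Big\}.$$

*Proof.* Let $\tau$ be the first passage of $Z+g$ below zero. The process $1+Z+g$, stopped at $\tau$, is nonnegative. Its mean is

$$v(S)=v(0)+\int_{(0,S]}P(\tau\ge s)\,dg(s).$$

For large $s$ we have $P(Z_s\ge\sqrt s)\ge c$, so Harris's inequality gives $P(\tau>s)\le C(1+s)^{-1/2}v(s)$. For bounded $s$ the same inequality is immediate. Apply Gronwall's lemma. ∎

Using the horizon $\min(S,\lambda^{-2})$, we obtain for $z,\lambda\ge0$

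$$P(z+Z_s+\lambda s\ge0,\ s\le S)\le C(1+z)(S^{-1/2}+\lambda).\tag{4.1}$$

Also, if a stopping time satisfies $P(\tau>s)\le as^{-1/2}$ for $s\le S$, the Burkholder–Rosenthal inequality for bounded jumps gives

$$EZ_{\tau\wedge S}^{2k}\le C\big(1+E(\tau\wedge S)^k\big)\le C(1+aS^{k-1/2}),\qquad k=1,3.\tag{4.2}$$

For a function $\beta$, write $\beta^*(s)=\sup_{[0,s]}|\beta|$, and let $o_\eta(s)$ be its oscillation on $[s/(1+\eta),\,s(1+\eta)]$.

**Theorem 4.2.** *Let $N\to\infty$, and let $g$ and $\beta$ depend on $N$. Suppose that $g$ is defined on $[0,S_N)$, where $S_N/N\to\infty$, and has jumps of size at most one. Assume:*

*(i) $\sup_{1\le s\le N}\beta^*(s)/\sqrt s\to0$, and $\sup_{0<s\le S}|\beta(s)|/s\to0$ for each fixed $S$;*

*(ii) $\int_1^N\beta^*(s)s^{-3/2}ds$ is bounded, and $\int_1^N\beta(s)s^{-3/2}ds\to A$;*

*(iii) $\lim_{\eta\to0}\limsup_N\int_1^No_\eta(s)s^{-3/2}ds=0$;*

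*(iv) $|g(s)+\beta(s)|\le Cs/\sqrt N$ on $[0,N]$; $g(Nr)/\sqrt N\to\gamma(r)=r^2/2+br$ locally uniformly; and $g(s)\ge s/\sqrt N$ for $s\ge r_0N$, with $r_0$ fixed.*

*Then, with $V^+=1/2$ and $V^-=1$,*

$$\sqrt N\,P(Z^\pm_s+g(s)\ge0\text{ for all }s)\to V^\pm h(b)\,e^{-A/\sqrt{2\pi}}.$$

*Proof.* Let $\tau$ be the first passage of $Z+g$ below zero. Put $q(s)=P(\tau>s)$ and $m(s)=E[Z_s;\tau>s]$. Apply Lemma 4.1 to the majorant $\beta^*(s)+Cs/\sqrt N$, and use (4.2) and Schwarz's inequality. For $1\le s\le N$ we get

$$q(s)\le Cs^{-1/2},\qquad E[Z_s^2;\tau>s]\le Cs^{1/2},\qquad|m(s)|\le C.\tag{4.3}$$

Since $|Z_\tau+g(\tau)|\le2$, optional stopping gives, for $s'<s$,

$$m(s)-m(s')=E[g(\tau);\,s'<\tau\le s]+O(q(s')).\tag{4.4}$$

In particular,

$$|m(s)-m(s')|\le C(1+g^*(s))/\sqrt{s'}.\tag{4.5}$$

*The initial range.* For fixed $s$, (i) and (iv) show that $m(s)$ converges to its value for $g=0$. As $s\to\infty$ that value tends to $Z_0-EZ_\tau$. This equals $1$ for $Z^-$, which has no negative jumps. It equals $1/2$ for $Z^+$, whose undershoot from a start at zero is uniform on $(0,1)$.

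Choose $s_0\to\infty$ so slowly, and $s_1=o(N)$ so close to $N$, that

$$m(s_0)\to V,\qquad\Big(\int_1^{s_0}+\int_{s_1}^N\Big)\beta^*(s)s^{-3/2}ds\to0 .$$

*The middle range.* We claim that, uniformly on $[s_0,s_1]$,

$$\sqrt s\,q(s)=\sqrt{2/\pi}\;m(s)+o(1).\tag{4.6}$$

Here $g^*(s)=o(\sqrt s)$ uniformly. Fix a small $\eta$ and condition on survival to time $\eta s$ with $Z_{\eta s}=y\sqrt s$, so that $y\ge-o(1)$. By Donsker's theorem, the probability of survival to time $s$ is, uniformly in $y$,

$$P(y+B_r\ge0,\ r\le1-\eta)+o(1)=\sqrt{2/\pi}\,y+O(\eta|y|+y^2)+o(1).$$

By (4.3), $\sqrt s\,q(s)=\sqrt{2/\pi}\,m(\eta s)+O(\sqrt\eta)+o(1)$. By (4.5), $m(s)-m(\eta s)=o(1)$. This proves (4.6).

Now divide $[s_0,s_1]$ into blocks $(r,r+\eta r]$. By (4.5) and (4.6), the probability that $\tau$ falls in such a block is

$$\frac1{\sqrt{2\pi}}\int_r^{r+\eta r}m(s)s^{-3/2}ds+o(r^{-1/2}),$$

uniformly over the blocks. In (4.4), replacing $g$ by $-\beta$ costs $O(\sqrt{s_1/N})$. Replacing $\beta$ by its initial value on each block costs at most $C\int_1^N o_\eta(s)s^{-3/2}ds$. The terms $o(r^{-1/2})$ cost $o(1)$ in total by (ii), and an incomplete last block costs $o(1)$ by (i). Using (iii), we conclude that

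$$m(s)=V-\frac1{\sqrt{2\pi}}\int_{s_0}^s\beta(r)m(r)r^{-3/2}dr+o(1)$$

uniformly on $[s_0,s_1]$. Gronwall's lemma and (ii) give $m(s_1)\to Ve^{-A/\sqrt{2\pi}}$. Summing (4.5) over dyadic ranges gives $m(\eta N)=m(s_1)+O(\sqrt\eta)+o(1)$.

*The final range.* Condition on survival to time $\eta N$ with $Z_{\eta N}=y\sqrt N$. The probability of surviving thereafter is $\chi(y+\gamma(\eta),b+\eta)+o(1)$, uniformly in $y$. This follows from Donsker's theorem and the continuity of $\chi$ in its first argument. The last part of (iv) and Kolmogorov's maximal inequality control the distant times.

Since $\chi$ is monotone in $b$ and $h$ is continuous, for every $\zeta>0$ and all sufficiently small $\eta$,

$$|\chi(y,b+\eta)-h(b)y|\le\zeta y+C_\zeta y^2\qquad(y\ge0).$$

By (4.3), $\sqrt N$ times the required probability equals $h(b)m(\eta N)+O(\zeta)+O(C_\zeta\sqrt\eta)+o(1)$. Let $N\to\infty$, then $\eta\to0$, then $\zeta\to0$. ∎

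## 5. Appendix, On Lemmas 1 and 2

Write $\|\cdot\|$ for the supremum over $\theta\in[0,T]$, and put $W^*(s)=\sup_{r\le s}\|W_r\|$. Let $\omega_k$ be the supremum of $\|W_r-W_{2^{k-1}}\|$ over $2^{k-1}\le r\le2^k$, and let $\omega_0=W^*(1)$. These variables are independent. Put

$$\Sigma=\sum_{2^k\le2N}2^{-k/2}\omega_k .$$

Cairoli's maximal inequality [9] gives $E\omega_k^l\le16E|\Xi_k|^l$ for $l\ge2$, where $\Xi_k$ is a centered Poisson variable of variance at most $T\epsilon^22^k$. Expanding the exponential gives $E\exp(\lambda2^{-k/2}\omega_k)\le1+C_\lambda\epsilon$. Since $\epsilon\log N$ is bounded,

$$Ee^{\lambda\Sigma}\le C_\lambda,\qquad E\Sigma\le C,\qquad\sum_{2^k\le2N}2^{-k}E\omega_k^2=O(\epsilon).\tag{5.1}$$

Each of $W^*(N)/\sqrt N$, $\int_0^N(1+s)^{-1/2}dW^*(s)$ and $\int_1^NW^*(s)s^{-3/2}ds$ is at most $C\Sigma$.

*Proof of Lemma 1.* Let $j\ge0$ be an integer. If $U\le j+1$, then

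$$Z_s+W^*(s)+C(j+1)s/\sqrt N\ge0\qquad(s\le N).$$

Condition on $W$ and use Lemma 4.1 with horizon $N/(j+1)^2$. This gives

$$P(U\le j+1\mid W)\le C(j+1)N^{-1/2}e^{C\Sigma}.\tag{5.2}$$

If $U\le-j$, the same constraint holds with $j=0$, and in addition $Z_N+W^*(N)+C\sqrt N\ge j\sqrt N/2$. Markov's inequality and (4.2) with $k=3$ give

$$P(U\le-j\mid W)\le C(1+j)^{-6}N^{-1/2}e^{C\Sigma}.$$

If $K(\varphi)$ holds and $j\le\max|U^\pm|<j+1$, then one of $U^\pm$ is at most $-j$ and the other is at most $j+1$. The two sides are independent. Take expectations by (5.1), multiply, and sum over $j$. ∎

*Proof of Lemma 2.* It is enough to work along an arbitrary sequence of choices of $x$ and $t$. Put $\varphi=\max_j\varphi_j$. We first show that, for real $b_1,\dots,b_k$,

$$\sqrt N\,P\big(U^\pm(\varphi_j)\le b_j\text{ for all }j\big)\to V^\pm h(\min_jb_j)\,e^{-E\varphi(B)/2}.\tag{5.3}$$

The event is $\{Z+g\ge0\}$, where

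$$g(s)=\min_j\{D(s)+b_j\psi(s)/\sqrt N-\varphi_j(\tilde W_s)\}.$$

The jumps of $g$ have size at most one. We check the hypotheses of Theorem 4.2, in probability, for this $g$ and $\beta(s)=\varphi(W_s)$.

(i) We have $\beta^*\le W^*$, and $\max_k2^{-k/2}\omega_k\to0$ by (5.1). For fixed $S$, with probability tending to one the sheet has no point in $[0,S]\times[0,T\epsilon^2]$. In that case $|\beta(s)|\le T\epsilon^2s$ on $[0,S]$.

(ii) The first integral is at most $C\Sigma$, and $\Sigma-E\Sigma\to0$ by (5.1). Put $\hat W_s=W_s/(\epsilon\sqrt s)$. By homogeneity the second integral equals

$$\epsilon\int_1^N\varphi(\hat W_s)\,\frac{ds}s .$$

We have $E\|\hat W_s\|^2\le4T$. By Donsker's theorem, $E\varphi(\hat W_s)\to E\varphi(B)$ uniformly for $s\ge\epsilon^{-3}$, and the smaller $s$ contribute $o(1)$.

For $s<s'$, the path $\hat W_{s'}$ is the sum of $\sqrt{s/s'}\,\hat W_s$ and a path independent of $\hat W_s$. The Lipschitz property therefore bounds the covariance of $\varphi(\hat W_s)$ and $\varphi(\hat W_{s'})$ by $C\sqrt{s/s'}$. So the integral has variance $O(\epsilon)$. Since $\epsilon\log N\to\sqrt{\pi/2}$, it converges to $A=\sqrt{\pi/2}\,E\varphi(B)$.

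(iii) The oscillation $o_\eta(s)$ is bounded by the corresponding oscillation of $W$, whose $L^2$ norm is at most $C\epsilon\sqrt{\eta s}$. For $\eta\le1$, these bounds are independent at values of $s$ whose ratio exceeds 4. Their integral against $s^{-3/2}ds$ thus has mean at most $C\sqrt\eta$ and variance $O(\epsilon)$.

(iv) The first part is immediate. Cairoli's inequality on dyadic ranges gives $\sup_{s\ge N}\sqrt N\,W^*(s)/s\to0$, and (2.2) then gives the second part with $b=\min_jb_j$. For the third, convexity and (2.2) give $D(s)\ge r_0s/(3\sqrt N)$ for $s\ge r_0N$. Also $\psi=s\pm D$, so a large fixed $r_0$ suffices.

Every subsequence therefore has a further subsequence along which (i)–(iv) hold almost surely. Theorem 4.2 gives (5.3) conditionally on $W$, in probability. The conditioning is removed by uniform integrability, using (5.1) and (5.2).

By (5.3), $\sqrt N$ times the law of $(U^\pm(\varphi_j))_{j\le k}$ converges vaguely on $\mathbb R^k$. The limit is $V^\pm e^{-E\varphi(B)/2}\,dh$, carried by the diagonal. The two sides are independent, $h$ is continuous, and Lemma 1 disposes of the complement of a large cube. Hence the limit in Lemma 2 is

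$$\tfrac12\,e^{-E\varphi(B)}\iint1\{b+b'<0\}\,dh(b)\,dh(b')=\kappa\,e^{-E\varphi(B)}.$$

The bound in Lemma 1 also shows that $\kappa$ is finite. ∎

## 6. Appendix, On Lemmas 3 and 4

*Proof of Lemma 3.* Put $L=\log n$ and $w=n^{-1/3}L$. By Bernstein's inequality and a grid of quantiles, outside a negligible event

$$|\Pi_t(O)-tF(O)|\le L\sqrt{tF(O)}+L^2$$

for all intervals $O$ and all the times $t=t_i$.

The average of $f$ over $(x,x+y]$ is nonincreasing in $y$. For $x\in I$ it falls by at least $cw$ between $y=w/2$ and $y=w$. Since $L\sqrt{n/w}=o(nw)$, the supremum defining $A^+$ may be restricted to $y\le w$, and $A^+\ge tf(x)-Cnw$. In the same way $A^-$ may be restricted to $y\le w$, and $A^-\le tf(x)+Cnw$.

Thus $I\cap J(t)$ coincides, outside a negligible event, with the set $J'(t)$ of observations in $I$ whose restricted slopes satisfy

$$tf(x)-Cnw\le A^+<A^-\le tf(x)+Cnw .$$

Membership in $J'(t)$ depends only on observations within distance $w$. On each side it imposes a constraint of the form (4.1), with $\lambda=Cw$. Hence $E|J'(t)|\le Cnw^2$.

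If two observations at distance $u\le2w$ both belong to $J'(t)$, four such constraints hold on disjoint stretches. The outer two have length $w$ and the inner two have length $u/3$. The expected number of these pairs is therefore at most

$$Cnw^2\int_0^{2nw}\min\{1,(s^{-1/2}+w)^2\}\,ds\le Cn^{1/3}L^5 .$$

Form $\mathcal J'$ from the sets $J'(t_i)$ as $\mathcal J$ was formed, and divide $I$ into cells of length $2w$. The counts in nonadjacent cells are independent. Each count is at most the sum of the $O(L^2)$ counts for the separate times. Schwarz's inequality gives $\operatorname{Var}|\mathcal J'|\le CL^4\cdot n^{1/3}L^5$. The negligible event does not affect this bound. ∎

*Proof of Lemma 4.* Put $\sigma=\sqrt\delta$ and $j=\sigma/\epsilon\le C\log n$. By Lemma 1 we may assume $j\ge1$. It suffices to bound by $CN^{-1}j^{-4}$ the probability that an inserted observation is a jump at both times.

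Apply Lemma 1 at each of the two base times. Apart from an event of probability $CN^{-1}j^{-4}$, the following then holds on each side, with $\lambda=Cj/\sqrt N$:

$$Z_s+\lambda s\ge0,\qquad Z_s+W(s,\delta)+\lambda s\ge0\qquad(s\le N).\tag{6.1}$$

The sides are independent, so it is enough to show that (6.1) has probability at most $CjN^{-1/2}e^{-cj}$.

We use the wedge exponent of Spitzer [14], with a constant uniform in $\sigma$. The wedge $\{(y,y'):y\ge0,\ y+\sigma y'\ge0\}$ has opening $\pi/p$, where

$$p=\frac{\pi}{\pi-\arctan\sigma},\qquad1+c\sigma\le p<2 .$$

Take polar coordinates $(\rho,\phi)$ about its axis. The harmonic function $\rho^p\cos p\phi$ is at least $2/\pi$ times the $p$th power of the distance to the boundary. That distance is increasing in both $y$ and $y'$. Optional stopping and Harris's inequality, as in Lemma 4.1, show that a planar Brownian motion started at radius $\rho$ stays in the wedge for time $s$ with probability at most $C(\rho/\sqrt s)^p$.

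Let $s_0=N^{1/6}$ and $s_1=N^{1/3}$, so that $\lambda s_1\le1$ for large $n$. Let $\mathcal E$ be the event that $Z$ and $Z+W(\cdot,\delta)$ stay at or above $-1$ on $[0,s_1]$. By the Komlós–Major–Tusnády coupling [10], outside a negligible event the increments of these two processes on $[s_0,s_1]$ are within $2\log^2N$ of $B$ and $B+\sigma B'$. Here $B,B'$ are independent Brownian motions, independent of the past at $s_0$.

Apply the wedge bound from the starting point $(Z_{s_0}+3\log^2N,\ W(s_0,\delta)/\sigma)$, and call its radius $\rho$. The event that $Z\ge-1$ on $[0,s_0]$ has probability at most $Cs_0^{-1/2}$. By (4.2) and the independence of $W$, the integral of $\rho^2$ over this event is at most $Cs_0^{1/2}$. Hölder's inequality now gives

$$P(\mathcal E)\le Cs_0^{(p-1)/2}s_1^{-p/2}\le Cs_1^{-1/2}e^{-cj}.$$

By (4.2) and Schwarz's inequality,

$$E[1+|Z_{s_1}|;\mathcal E]\le Cs_1^{1/4}P(\mathcal E)^{1/2}\le Ce^{-cj}.$$

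The Markov property at $s_1$ and (4.1) supply the remaining factor $CjN^{-1/2}$. ∎

## References

[1] Crawford, G. B. and Saunders, S. C., Non-parametric maximum likelihood estimation, Mathematical Note No. 326, Boeing Scientific Research Laboratories, 1963.

[2] Denisov, D., Sakhanenko, A. and Wachtel, V., First-passage times for random walks with nonidentically distributed increments, Ann. Probab., 46 (2018), 3313–3350.

[3] Dümbgen, L., Wellner, J. A. and Wolff, M., A law of the iterated logarithm for Grenander's estimator, Stochastic Process. Appl., 126 (2016), 3854–3864.

[4] Grenander, U., On the theory of mortality measurement II, Skand. Aktuarietidskr., 39 (1956), 125–153.

[5] Groeneboom, P., Brownian motion with a parabolic drift and Airy functions, Probab. Theory Related Fields, 81 (1989), 79–109.

[6] Groeneboom, P., Vertices of the least concave majorant of Brownian motion with parabolic drift, Electron. J. Probab., 16 (2011). Numbering as in arXiv:1011.0028.

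[7] Groeneboom, P. and Lopuhaä, H. P., Isotonic estimators of monotone densities and distribution functions: basic facts, Statist. Neerlandica, 47 (1993), 175–183.

[8] Hore, R., Wang, R. and Ramdas, A., Online monotone density estimation and log-optimal calibration, arXiv:2602.08927, 2026.

[9] Khoshnevisan, D., Multiparameter Processes, Springer, 2002.

[10] Komlós, J., Major, P. and Tusnády, G., An approximation of partial sums of independent RV's, and the sample DF. II, Z. Wahrsch. Verw. Gebiete, 34 (1976), 33–58.

[11] Last, G. and Penrose, M., Lectures on the Poisson Process, Cambridge University Press, 2017.

[12] Pickands, J., III, Upcrossing probabilities for stationary Gaussian processes, Trans. Amer. Math. Soc., 145 (1969), 51–73.

[13] Sparre Andersen, E., On the fluctuations of sums of random variables II, Math. Scand., 2 (1954), 195–223.

[14] Spitzer, F., Some theorems concerning 2-dimensional Brownian motion, Trans. Amer. Math. Soc., 87 (1958), 187–197.

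[15] Uchiyama, K., Brownian first exit from and sojourn over one sided moving boundary and application, Z. Wahrsch. Verw. Gebiete, 54 (1980), 75–116.
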